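\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cset{\mathcal{C}}
\def\yset{\mathcal{Y}}
\def\tset{\mathcal{T}}
\def\tO{\widetilde{O}}
\def\Psh{P_{\rm sh}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\opt}{opt}

\title{Private Halfspace Learning via Combinatorial Leverage Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under approximate differential privacy, halfspaces over the grid $\{-X,\dots,X\}^d$ can be learned from a number of examples that depends on $X$ only through $\log^* X$.
However, the known learners of this kind are expensive in the dimension: they use $d^{5/2}2^{O(\log^* X)}$ or $d^{11/2}\log^* X$ examples.
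Nissim, Tsfadia and Yan asked whether the second exponent can be lowered without an exponential loss in $\log^* X$.
We answer this with a data valuation, an analogue of the leverage score in which a weighted count of sign patterns replaces the determinant.
We show that discarding examples according to this score restores feasibility at a cost of $\tO(d)$ examples, and that the privacy loss does not grow with the number of times this is done.
This gives a proper learner with sample complexity $\tO(d^2\log^* X)$, which improves both earlier bounds and is nearly optimal in $X$.
Finally, a second learner uses $\tO(d^{7/4})\,2^{O(\log^* X)}$ examples.
The same bounds hold for private linear feasibility.
\end{abstract}

A basic open problem in private learning is to determine how many examples are needed to learn a halfspace over $\{-X,\dots,X\}^d$.
Without privacy $O(d)$ suffice, and with pure privacy the answer is about $d^2\log X$~\cite{klnrs,fx}.
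With approximate privacy every learner needs $\Omega(d+\log^* X)$ examples~\cite{almm} and every proper learner needs $\Omega(d\log^* X)$~\cite{bnsv}; see~\cite{ds} for recent lower bounds.
Beimel et al.~\cite{bmns} gave a learner with $d^{9/2}2^{O(\log^* X)}$ examples, and Kaplan et al.~\cite{kmst} lowered the exponent to $5/2$.
Nissim, Tsfadia and Yan~\cite{nty} made the dependence on $\log^* X$ nearly linear, but the exponent rose to $11/2$.
They left open whether it can be reduced while avoiding an exponential dependence on $\log^* X$~\cite[Section~1.3]{nty}.
Polynomial-time solvers~\cite{kmmst,ennv} and the general bound in terms of Littlestone dimension~\cite{my} do not address this question, since they pay a power of $\log X$.

In this work, we define a score that can be read as a data valuation.
Mendoza-Smith~\cite{ms} values a datapoint by its ridge leverage score $\ell$.
Adding the point multiplies a determinant by $1+\ell$, and the dimension bounds the total value in the dataset.
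Our score has two similar features, with the role of the determinant played by a weighted count of the labellings that halfspaces can realize.
The value of an example then controls how much it can reveal, and the dimension controls the cost of discarding the valuable examples.
Our contributions are threefold:
(i) we define this score, together with a pruning step that discards each example with probability at least a quarter of its score;
(ii) we bound the privacy loss of any number of pruning steps; and
(iii) we obtain learners with sample complexities $\tO(d^2\log^* X)$ and $\tO(d^{7/4})\,2^{O(\log^* X)}$, the first of which answers the question of~\cite{nty}.

Several ingredients come from earlier work.
Releasing one coordinate at a time is due to~\cite{bmns}, convexifying the level sets to~\cite{kmst}, and aggregating solutions of random groups by an interior point to~\cite{nty}.
Beimel, Nissim and Stemmer~\cite{bns15} apply the exponential mechanism~\cite{mt} once to the realizable labellings of a sample, in order to relabel it.
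Charging an individual only until it leaves the computation goes back to Gupta et al.~\cite{glmrt}; see also~\cite{kms,clnss}.
What is new here is that one score governs both the charge and the removal.
This lets us make the system feasible again as often as we need.

\section{Leverage scores as privacy costs}

\paragraph{Private linear feasibility}
Let $X\ge2$ and $\cset:=\{-X,\dots,X\}^{d+1}$.
A point $\theta\in\R^d$ \emph{satisfies} the constraint $c=(\mathbf a,b)\in\cset$ if $\mathbf a^\top\theta\ge b$, and \emph{violates} it otherwise.
A dataset $A$ is an indexed family of constraints, so repetitions count separately.
We write $A+c$ for $A$ with one more constraint, $V_A(\theta)$ for the members of $A$ violated by $\theta$, and $\opt(A):=\min_\theta|V_A(\theta)|$.
An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-\emph{private} if
\[
\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta
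\]
for all events $E$ and all \emph{neighbours} $D,D'$, that is, datasets that differ in one entry.
The task~\cite{kmst} is to find privately a point that violates few constraints of a feasible dataset of size $n$.
Privacy is required for all datasets, feasible or not.
Throughout, $\tO$ hides factors polylogarithmic in $n$, $d$, $\log^* X$ and the inverse accuracy, confidence and privacy parameters.

\paragraph{A leverage score based on cells}
Fix a nonempty set $\Pi\subseteq\R^d$ and $\kappa\in(0,\tfrac12]$, and let $\lambda:=1-\kappa$.
The \emph{cells} of $A$ are the nonempty sets $C_V:=\{\theta\in\Pi:V_A(\theta)=V\}$.
We weight them by
\begin{equation}
Z(A):=\sum_{V:\,C_V\ne\emptyset}\lambda^{|V|},
\qquad
\pi_A(C_V):=\frac{\lambda^{|V|}}{Z(A)}.
\end{equation}
A constraint $c$ \emph{splits} a cell if the cell contains a point that satisfies $c$ and a point that violates it.
Define
\begin{equation}
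\label{eq:score}
\ell(c\mid A):=\Pr_{C\sim\pi_A}[c\text{ splits }C],
\qquad
v(c\mid A):=\Pr_{C\sim\pi_A}[\text{some point of }C\text{ violates }c].
\end{equation}
We call $\ell$ the \emph{combinatorial leverage score}; note that $\ell\le v$.
Like the classical score, it is largest for a point that extends the span: if $\Pi=\R^d$ and the normal of $c$ lies outside the span of the normals in $A$, then $\ell=1$.

To \emph{prune $A$ on $\Pi$} means to draw a cell $C_V\sim\pi_A$ and delete $V$ from $A$.
Every point of the drawn cell satisfies all the remaining constraints, so they are feasible on $\Pi$.
Our first result gives counterparts of the determinant identity and of the dummy and efficiency properties in~\cite{ms}.

\begin{proposition}[Valuation properties]
\label{prop:value}
Let $|A|\le n$, and write $\ell=\ell(c\mid A)$ and $v=v(c\mid A)$.
\begin{enumerate}
\item \emph{Marginal gain:} $Z(A+c)=(1+\ell-\kappa v)\,Z(A)$.
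\item \emph{Dummy:} If $v=0$, then $\pi_{A+c}=\pi_A$. In general, pruning $A+c$ deletes $c$ with probability at least $v/4$.
\item \emph{Efficiency:} With probability at least $1-\beta$, the number of constraints deleted by pruning $A$ is at most
\[
\min_{\theta\in\Pi}|V_A(\theta)|+\frac{d\ln(n+1)+\ln(1/\beta)}{\kappa}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:value}.
The first two properties say that a constraint can change $Z$ only by risking its own deletion.
It therefore cannot remain influential for long.

\paragraph{Avoiding composition}
A \emph{pruning process} maintains a set of \emph{alive} constraints, initially its whole input, and performs a fixed finite sequence of steps of two kinds.
A \emph{pruning step} prunes, on some set $\Pi$, the alive constraints whose indices lie in some group.
Both $\Pi$ and the group are determined by the values released so far.
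A \emph{release step} outputs a random element of a finite set.
Its law may depend on the earlier releases, the alive set and the cells drawn so far.
The \emph{transcript} lists the deleted sets and the released values.

To isolate the effect of pruning, we define the \emph{shadow run} on $A+c$.
In this run $c$ takes part in the pruning steps, but is hidden from the release steps.
That is, a release step sees the alive set without $c$, and each drawn cell is replaced by the cell of the other participating constraints that contains it.
We also erase $c$ from the transcript.

\begin{theorem}[Privacy loss of repeated pruning]
\label{thm:pruning}
Let $H\ge1$ and $\kappa=1/(2H+2)$.
For any pruning process, let $P_0$ be the law of the transcript on $A$, and let $\Psh$ be its law in the shadow run on $A+c$.
Then, for every event $E$,
\begin{equation}
\label{eq:pruning}
\Psh(E)\le 20H\,P_0(E)+2e^{-H/4}.
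\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pruning}.
The number of steps does not appear in \eqref{eq:pruning}.
The bound is one-sided and its factor is not close to one, but subsampling the input at rate about $\varepsilon/H$ corrects both defects.

\paragraph{Releasing a solution}
Since $\cset$ is finite, there is a box $\Pi_0=[-U,U]^d$ in which every feasible family of constraints has a solution.
After releasing $y_1,\dots,y_j\in[-U,U]$, we work in the slice
\[
\Pi_j:=\{\theta\in\Pi_0:\theta_1=y_1,\dots,\theta_j=y_j\}.
\]
Set
\begin{equation}
\label{eq:parameters}
H:=\lceil4\ln(1/\delta)\rceil,\qquad \kappa:=\frac1{2H+2},\qquad p:=\frac{\varepsilon}{60H}.
\end{equation}
Both algorithms keep each input constraint independently with probability $p$ and prune the kept set $S$ on $\Pi_0$.
They then proceed in rounds, and output $y=(y_1,\dots,y_d)$.
The one-dimensional subroutines and the integers $N=\tO(\log^* X)$ and $K=\tO(\sqrt d)\,2^{O(\log^* X)}$ are specified in Appendix~\ref{app:main}.

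\medskip
\noindent\textbf{Algorithm 1.}
Fix in advance a point $\rep(C)\in C$ for every set $C$ that can occur as a cell.
For $j=1,\dots,d$:
\begin{enumerate}
\item Assign each index to one of $N$ groups, uniformly and independently of everything else. Prune each group on $\Pi_{j-1}$. Let $\theta^b:=\rep(C_b)$, where $C_b$ is the cell drawn for group $b$.
\item Release a private interior point $y_j$ of the numbers $\theta^1_j,\dots,\theta^N_j$.
\item Prune the whole alive set on $\Pi_j$.
\end{enumerate}

\noindent\textbf{Algorithm 2.}
Let $m:=\lceil d^{1/4}\rceil$.
While the number $j$ of released coordinates is less than $d$, let $r:=\min\{m,d-j\}$ and let $A$ be the alive set.
\begin{enumerate}
\item For $k\ge0$, let $B_k:=\conv\{(\theta_{j+1},\dots,\theta_{j+r}):\theta\in\Pi_j,\ |V_A(\theta)|\le k\}$.
\item For $i=1,\dots,r$, let $I_k$ be the set of $z$ such that $(y_{j+1},\dots,y_{j+i-1},z)$ is a prefix of a point of $B_k$. Release a private approximate maximizer $y_{j+i}$ of
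\[
Q(A,z):=\big|\{k:(i-1)K\le k<iK,\ z\in I_k\}\big|.
\]
\item Prune the whole alive set on $\Pi_{j+r}$.
\end{enumerate}

\begin{theorem}[Private linear feasibility]
\label{thm:main}
Let $\varepsilon,\delta,\beta\in(0,\tfrac12]$.
Both algorithms are $(\varepsilon,\delta)$-private.
On any feasible dataset $D$ of $n$ constraints, with probability at least $1-\beta$,
\begin{align}
|V_D(y)|&\le \tO\big(d^2\log^* X/\varepsilon\big) &&\text{for Algorithm 1,}\tag{A}\label{eq:A}\\
|V_D(y)|&\le \tO\big(d^{7/4}/\varepsilon\big)\cdot2^{O(\log^* X)} &&\text{for Algorithm 2.}\tag{B}\label{eq:B}
\end{align}
\end{theorem}

The exponents arise as follows.
An interior point lies between two solutions, and interpolating between them can double the number of violations.
Algorithm~1 resets this number to zero after each coordinate, and pays $\tO(Nd)$ constraints each time.
Algorithm~2 resets only $d/m$ times.
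Between resets it applies Carath\'eodory's theorem in dimension $m$, where~\cite{kmst} apply it in dimension $d$.
Its loss is about $(d/m)(m^2\sqrt d+d)$, which is smallest at $m=d^{1/4}$.

\section{An application to learning halfspaces}

A learner receives i.i.d.\ examples $(\mathbf x,\sigma)\in\{-X,\dots,X\}^d\times\{\pm1\}$.
With probability $1-\beta$ it must output a classifier whose error exceeds that of the best halfspace by at most $\alpha$.
It is \emph{proper} if it outputs a halfspace, and the distribution is \emph{realizable} if some halfspace has error zero.

\begin{corollary}[Private learning of halfspaces]
\label{cor:pac}
Let
\[
F:=\min\big\{d^2\log^* X,\ d^{7/4}\,2^{O(\log^* X)}\big\}.
\]
There is a proper $(\varepsilon,\delta)$-private learner with sample complexity $\tO\big(F/(\alpha\varepsilon)\big)$ for realizable distributions, and $\tO\big(F/(\alpha\varepsilon)+d/(\alpha^2\varepsilon)\big)$ for arbitrary distributions.
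\end{corollary}

The proof is in Appendix~\ref{app:pac}, and Table~\ref{tab:bounds} compares the result with earlier work.
By~\cite{almm}, the dependence of Algorithm~1 on $X$ is optimal up to powers of $\log\log^* X$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Learner & Dependence on $d$ & Dependence on $X$\\
\midrule
Kasiviswanathan et al.~\cite{klnrs} & $d^2$ & $\log X$\\
Beimel et al.~\cite{bmns} & $d^{4.5}$ & $2^{O(\log^* X)}$\\
Kaplan et al.~\cite{kmst} & $d^{2.5}$ & $2^{O(\log^* X)}$\\
Nissim et al.~\cite{nty} & $d^{5.5}$ & $\log^* X$\\
\midrule
Algorithm 1 & $d^{2}$ & $\log^* X$\\
Algorithm 2 & $d^{1.75}$ & $2^{O(\log^* X)}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for fixed $\alpha,\beta,\varepsilon,\delta$. Each bound is the product of its two entries, up to logarithmic factors.}
\label{tab:bounds}
\end{table}

\section{Conclusion}

We used a leverage-type valuation to decide which examples a private algorithm should discard.
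Since an example is deleted at a rate proportional to its influence, feasibility can be restored repeatedly without paying for composition.
This lowers the exponent of $d$ from $11/2$ to $2$ at nearly linear dependence on $\log^* X$, and from $5/2$ to $7/4$ at exponential dependence.
We do not determine the optimal exponent, for which the known lower bound is $1$.
Our algorithms also enumerate cells, so they do not run in time polynomial in $d$.
We leave both questions open.

\appendix

\section{Proof of Proposition~\ref{prop:value}}
\label{app:value}

We first record a count that is also used later:
\begin{equation}
\label{eq:count}
\big|\{V_A(\theta):\theta\in\R^d\}\big|\le(n+1)^d\qquad\text{whenever }|A|\le n.
\end{equation}
Constraints with $\mathbf a=0$ do not affect the count.
Choose one point for each set $V_A(\theta)$, and lower every right-hand side $b$ by a sufficiently small amount.
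The chosen points keep their violated sets and now lie on none of the hyperplanes.
They therefore lie in distinct regions of an arrangement of at most $n$ hyperplanes, which has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ regions.

\begin{proof}
\emph{Marginal gain:}
A cell $C_V$ of $A$ yields a cell of $A+c$ of weight $\lambda^{|V|}$ if it contains a point satisfying $c$.
It yields one of weight $\lambda^{|V|+1}$ if it contains a point violating $c$.
All cells of $A+c$ arise in this way.
Under $\pi_A$ the two events have probabilities $1-v+\ell$ and $v$, so
\[
Z(A+c)/Z(A)=1-v+\ell+\lambda v=1+\ell-\kappa v.
\]

\emph{Dummy:}
If $v=0$, all of $\Pi$ satisfies $c$, so the cells and their weights are unchanged.
In general, $c$ is deleted with probability $\lambda v/(1+\ell-\kappa v)$.
This is at least $v/4$, since $\lambda\ge\frac12$ and the denominator is at most $2$.

\emph{Efficiency:}
Let $\mu$ be the minimum in the statement, so that $Z(A)\ge\lambda^{\mu}$.
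By \eqref{eq:count}, the cells with $|V|>\mu+\Gamma$ have total probability at most $(n+1)^d\lambda^\Gamma\le(n+1)^de^{-\kappa\Gamma}$.
This equals $\beta$ when $\kappa\Gamma=d\ln(n+1)+\ln(1/\beta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pruning}}
\label{app:pruning}

\begin{proof}
Number the pruning steps $1,\dots,T$.
A transcript $\omega$ determines, for each step $t$, the set $\Pi$, the set $A_t$ of participating constraints other than $c$, and the drawn cell $C_t$ of $A_t$.
If the index of $c$ belongs to the group of step $t$, put
\[
v_t:=v(c\mid A_t),\qquad g_t:=1+\ell(c\mid A_t)-\kappa v_t,
\]
and let $D_t$ be the indicator that some point of $C_t$ violates $c$.
Otherwise put $v_t=D_t=0$ and $g_t=1$.
These are functions of $\omega$, so they are defined in both runs.
The quantities $v_t$ and $g_t$ are determined before step $t$, and
\[
\E_0[D_t\mid\text{past}]=v_t,\qquad g_t\ge1-\kappa v_t\ge e^{-2\kappa v_t}.
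\]
In the shadow run let $\tau$ be the step at which $c$ is deleted, with $\tau=T+1$ if it survives.
Define
\[
\tset(\omega):=\Big\{t\le T+1:\sum_{s<t}v_s\le H\Big\},
\qquad
M(\omega):=\sum_{t\in\tset,\ t\le T}D_t.
\]
The set $\tset$ is an initial segment and each $v_t$ is at most $1$, so
\begin{equation}
\label{eq:budget}
\sum_{t\in\tset,\ t\le T}v_t\le H+1.
\end{equation}

\noindent\textbf{The constraint leaves early.}
By Proposition~\ref{prop:value}, if $c$ is alive before step $t$, it survives that step with probability at most $1-v_t/4\le e^{-v_t/4}$.
Hence
\[
\mathbf 1[\tau>t]\,\exp\Big(\tfrac14\sum_{s\le t}v_s\Big)
\]
is a nonnegative supermartingale in the shadow run, starting at $1$.
If $\tau\notin\tset$, it exceeds $e^{H/4}$ at $t=\tau-1$.
The maximal inequality gives
\begin{equation}
\label{eq:late}
\Psh(\tau\notin\tset)\le e^{-H/4}.
\end{equation}

\noindent\textbf{The likelihood ratio.}
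We compare $\Psh(\omega,\tau=t)$ with $P_0(\omega)$ one step at a time.
Release steps contribute equal factors, by the definition of the shadow run.
So do pruning steps in which $c$ does not take part.
At a step $s<t$ in which it does, $P_0$ contributes $\pi_{A_s}(C_s)$ and the shadow run contributes at most $\pi_{A_s}(C_s)/g_s$.
At step $t$ the shadow run contributes $\lambda D_t\,\pi_{A_t}(C_t)/g_t$.
For $t\in\tset$, \eqref{eq:budget} bounds the product of these factors $1/g_s$ by $e^{2\kappa(H+1)}=e$.
Thus
\[
\Psh(\omega,\tau=t)\le e\,D_t\,P_0(\omega)\qquad\text{for }t\in\tset,
\]
with the convention $D_{T+1}=1$.
Summing over $t$ and over $\omega\in E$, and using \eqref{eq:late},
\begin{equation}
\label{eq:ratio}
\Psh(E)\le e^{-H/4}+e\,\E_0\big[\mathbf 1_E\,(1+M)\big].
\end{equation}

\noindent\textbf{The tail of $M$.}
Under $P_0$ we have $\E_0[2^{D_t}e^{-v_t}\mid\text{past}]=(1+v_t)e^{-v_t}\le1$.
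Whether $t\in\tset$ is determined before step $t$, so the product of $2^{D_t}e^{-v_t}$ over $t\in\tset$, $t\le T$, has expectation at most $1$.
By \eqref{eq:budget}, $\E_0[2^M]\le e^{H+1}$.
Since $u\le2^u$ for all real $u$, we have $M\le3(H+1)+2^{M-3(H+1)}$.
Substituting in \eqref{eq:ratio},
\[
\Psh(E)\le e(3H+4)\,P_0(E)+e^{-H/4}+e\,(e/8)^{H+1}.
\]
Finally, $e(3H+4)\le20H$ for $H\ge1$, and $e/8\le e^{-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

First, we state three known results.
In the first two, $\yset$ is a finite ordered set with $\log^*|\yset|\le s$, and $\varepsilon_0,\delta_0,\beta_0\in(0,\frac12]$.

\begin{theorem}[Interior point~\cite{clnss}, as stated in~\cite{nty}]
\label{thm:ip}
For some $N=O\big(\varepsilon_0^{-1}s\log^2(s/(\beta_0\delta_0))\big)$ there is an $(\varepsilon_0,\delta_0)$-private algorithm from $\yset^N$ to $\yset$ whose output lies between its smallest and largest inputs, inclusive, with probability at least $1-\beta_0$.
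\end{theorem}

\begin{theorem}[Quasi-concave optimization~\cite{bns13}, as stated in~\cite{kmst}]
\label{thm:qc}
Let $Q(A,z)$, $z\in\yset$, change by at most $1$ between neighbouring datasets, and let
\[
K\ge 8^{s}\,\frac{24s}{\varepsilon_0}\log\frac{192s^2}{\beta_0\delta_0}.
\]
There is an $(\varepsilon_0,\delta_0)$-private algorithm with values in $\yset$ and the following guarantee.
If $Q(A,\cdot)$ is quasi-concave and $\max_zQ(A,z)\ge K$, then its output $z$ has $Q(A,z)\ge K/2$ with probability at least $1-\beta_0$.
\end{theorem}

\begin{theorem}[Adaptive composition~\cite{drv,dr}]
\label{thm:composition}
Suppose an adversary adaptively chooses, at most $k$ times, an $(\varepsilon_0,\delta_0)$-private algorithm with $\varepsilon_0\le1$ and a pair of neighbouring inputs.
Let $P$ be the law of its view when it always receives the output on the first input, and $P'$ the law when it always receives the output on the second.
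Then $P(E)\le e^{\varepsilon_1}P'(E)+\delta_1$ for all $E$, both for $(\varepsilon_1,\delta_1)=(k\varepsilon_0,k\delta_0)$ and, for any $\delta'\in(0,1)$, for
\[
(\varepsilon_1,\delta_1)=\Big(\varepsilon_0\sqrt{2k\ln(1/\delta')}+2k\varepsilon_0^2,\ k\delta_0+\delta'\Big).
\]
\end{theorem}

We now prove Theorem~\ref{thm:main}.

\begin{proof}
\noindent\textbf{Domains.}
Each call needs a finite domain $\yset\subseteq[-U,U]$ that depends only on the earlier releases.

For Algorithm~1, a cell in $\Pi_{j-1}$ is specified by saying, for each element of $\cset$, whether it must be satisfied, must be violated, or is unrestricted.
So at most $3^{|\cset|}$ sets $C$ can occur, and we let $\yset$ consist of the numbers $\rep(C)_j$.

For Algorithm~2, the set $\{\theta\in\Pi_j:|V_A(\theta)|\le k\}$ is a finite union of polytopes, hence compact.
It is also a union of cells of the full family $\cset$, so there are at most $2^{2^{|\cset|}}$ possibilities for it.
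Each $I_k$ is therefore empty or one of at most that many compact intervals.
Let $\yset$ consist of $0$ and the left endpoints of all these intervals.
The $I_k$ increase with $k$, so $Q(A,\cdot)$ is quasi-concave.
Replacing one constraint changes each $|V_A(\theta)|$ by at most $1$.
It therefore changes the least $k$ with $z\in I_k$ by at most $1$, and so it changes $Q(A,z)$ by at most $1$.

In both cases $\log^*|\yset|\le s$ for a fixed $s=\max\{\log^* X,\log^* d\}+O(1)$.

\medskip
\noindent\textbf{Parameters.}
Note that $H\ge3$.
Let $\beta_0:=\beta/(4d)$ and $\delta_0:=e^{-H/4}/(dH)$.
Algorithm~1 uses Theorem~\ref{thm:ip} with $\varepsilon_0:=1/H$.
Algorithm~2 uses Theorem~\ref{thm:qc} with $\varepsilon_0:=1/(2\sqrt{dH})$ and the least admissible integer $K$.
Since $2^{O(\log^* d)}=\tO(1)$, this gives $N=\tO(\log^* X)$ and $K=\tO(\sqrt d)\,2^{O(\log^* X)}$.
None of these parameters depends on the size of the input.

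\medskip
\noindent\textbf{Privacy: comparison with the shadow run.}
Consider an input $D+c$.
Condition on the kept subset $A$ of $D$ and, for Algorithm~1, on the group assignments of all indices in all rounds.
Each algorithm is then a pruning process.
Let $P_1$ be the law of its transcript on $A+c$, with $c$ erased.
We claim that
\begin{equation}
\label{eq:real}
P_1(E)\le e\,\Psh(E)+2e^{-H/4}.
\end{equation}

For Algorithm~2, the true run and the shadow run differ only in whether $c$, while alive, is included in the inputs of the $d$ calls.
Omitting $c$ has the same effect on $Q$ as replacing it by the constraint $0\ge0$, so the two inputs are neighbours.
An adversary who knows $A$ and $c$ can simulate the pruning steps.
The second bound of Theorem~\ref{thm:composition}, with $k=d$ and $\delta'=e^{-H/4}$, gives
\[
\varepsilon_1=\frac1{2\sqrt2}+\frac1{2H}\le1,\qquad \delta_1\le2e^{-H/4}.
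\]

For Algorithm~1, call a round \emph{exposed} if $c$ is alive at its start and splits the cell of the other constraints of its group drawn in step~1.
In a round that is not exposed, hiding $c$ changes none of the sets $C_b$, so the true and shadow inputs to the interior point algorithm are equal.
In an exposed round they differ in at most one entry.
Given the past and the cell that is split, its two parts are chosen with odds $1:\lambda$.
So $c$ is then deleted with probability $\lambda/(1+\lambda)\ge\frac13$.
It follows that there are more than $H$ exposed rounds with probability at most $(2/3)^H\le e^{-H/4}$.

Consider the hybrid run that uses the true input in the first $H$ exposed rounds and the shadow input in all other rounds.
It is within total variation distance $e^{-H/4}$ of the true run.
It differs from the shadow run in at most $H$ calls, and an adversary who knows $A$ and $c$ can simulate everything else.
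The first bound of Theorem~\ref{thm:composition}, with $k=H$, gives $\varepsilon_1=1$ and $\delta_1\le e^{-H/4}$.
This proves \eqref{eq:real}.

\medskip
\noindent\textbf{Privacy: subsampling.}
By \eqref{eq:real} and Theorem~\ref{thm:pruning},
\[
P_1(E)\le55H\,P_0(E)+8e^{-H/4}.
\]
Let $\mathsf P_D$ be the law of the output on input $D$.
The constraint $c$ is kept with probability $p$.
Averaging over the conditioning therefore gives
\[
(1-p)\,\mathsf P_D(E)\le\mathsf P_{D+c}(E)\le(1+55Hp)\,\mathsf P_D(E)+8p\,e^{-H/4}.
\]
For neighbours $D+c$ and $D+c'$, apply the upper bound to $c$ and the lower bound to $c'$:
\[
\mathsf P_{D+c}(E)\le\frac{1+55Hp}{1-p}\,\mathsf P_{D+c'}(E)+8p\,e^{-H/4}.
\]
By \eqref{eq:parameters}, the factor is at most $e^{57Hp}\le e^\varepsilon$ and the last term is at most $\delta$.
Feasibility was not used, so both algorithms are $(\varepsilon,\delta)$-private.

\medskip
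\noindent\textbf{Accuracy: common estimates.}
Put $N=1$ for Algorithm~2, and let
\[
\beta':=\frac{\beta}{8dN},\qquad
\Gamma:=\frac{d\ln(n+1)+\ln(1/\beta')}{\kappa}=\tO(d).
\]
By Proposition~\ref{prop:value}, each pruning step deletes at most $\Gamma$ constraints more than the minimum, except with probability $\beta'$.

We also need a sampling bound.
Let $A$ be fixed with $|A|\le n$, let $A'$ contain each of its members independently with probability $q$, and let $\Delta\ge\Gamma$.
Then, except with probability $\beta'$,
\begin{equation}
\label{eq:sampling}
|V_{A'}(\theta)|\le\Delta\quad\Longrightarrow\quad|V_A(\theta)|\le2\Delta/q\qquad\text{for all }\theta.
\end{equation}
Indeed, by the Chernoff bound, a fixed set of size greater than $2\Delta/q$ has at most $\Delta$ members in $A'$ with probability at most $e^{-\Delta/4}$.
Since $\kappa\le\frac14$, this is at most $\beta'(n+1)^{-d}$, and \eqref{eq:count} allows a union bound.

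Below we use at most $1+d(N+1)$ pruning steps, $1+dN$ instances of \eqref{eq:sampling}, and $d$ subroutine calls.
All of them succeed with probability at least $1-5dN\beta'-d\beta_0\ge1-\beta$, and we assume that they do.
The first pruning step then deletes at most $\opt(S)+\Gamma$ constraints.
The last one takes place on $\Pi_d=\{y\}$, so $y$ satisfies every constraint that remains alive.
Hence $|V_S(y)|$ is at most the total number of deletions.

\medskip
\noindent\textbf{Deletions in Algorithm 1.}
Let $A$ be the alive set at the start of round $j$.
It has just been pruned on $\Pi_{j-1}$, so it is feasible there.
Each group therefore loses at most $\Gamma$ constraints in step~1, and these are exactly the members of the group violated by its point $\theta^b$.
The groups of round $j$ are independent of $A$, so \eqref{eq:sampling} with $q=1/N$ gives $|V_A(\theta^b)|\le2N\Gamma$ for every $b$.

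The value $y_j$ lies between $\theta^b_j$ and $\theta^{b'}_j$ for some $b,b'$.
So a convex combination of $\theta^b$ and $\theta^{b'}$ lies in $\Pi_j$.
It satisfies every constraint that both points satisfy, and hence violates at most $4N\Gamma$ members of $A$.
Step~3 thus deletes at most $(4N+1)\Gamma$ constraints.
Summing over rounds,
\begin{equation}
\label{eq:delta1}
|V_S(y)|\le\opt(S)+\Delta_1,\qquad \Delta_1:=\Gamma+d(5N+1)\Gamma=\tO(d^2\log^* X).
\end{equation}

\noindent\textbf{Deletions in Algorithm 2.}
Consider a round with alive set $A$.
We show by induction on $i$ that $(y_{j+1},\dots,y_{j+i})$ is a prefix of a point of $B_{iK}$.
For $i=0$ this says that $B_0\neq\emptyset$, which holds because $A$ has just been pruned on $\Pi_j$.
If it holds for $i-1$, then in call $i$ the interval $I_{(i-1)K}$ is nonempty.
Its left endpoint belongs to $\yset$ and has score $K$.
By Theorem~\ref{thm:qc}, $Q(A,y_{j+i})>0$, so $y_{j+i}\in I_{iK}$, as required.

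Thus $(y_{j+1},\dots,y_{j+r})\in B_{rK}\subseteq\R^r$.
By Carath\'eodory's theorem, it is a convex combination of the projections of at most $r+1$ points of $\Pi_j$, each violating at most $rK$ members of $A$.
The same combination of the points themselves lies in $\Pi_{j+r}$ and violates at most $r(r+1)K$ members.
Step~3 thus deletes at most $m(m+1)K+\Gamma$ constraints.
Summing over rounds,
\begin{equation}
\label{eq:delta2}
|V_S(y)|\le\opt(S)+\Delta_2,\qquad
\Delta_2:=\Gamma+\Big\lceil\frac dm\Big\rceil\big(m(m+1)K+\Gamma\big)=\tO(d^{7/4})\,2^{O(\log^* X)}.
\end{equation}

\noindent\textbf{Bounds (A) and (B).}
If $D$ is feasible, then $\opt(S)=0$.
Applying \eqref{eq:sampling} to $S\subseteq D$ with $q=p$ gives $|V_D(y)|\le2\Delta_i/p=120H\Delta_i/\varepsilon$ for Algorithm~$i$.
\end{proof}

\section{Proof of Corollary~\ref{cor:pac}}
\label{app:pac}

\begin{proof}
Encode an example $(\mathbf x,\sigma)$ as the constraint $\sigma(\mathbf w^\top\mathbf x-w_0)\ge1$ in the $d+1$ variables $(\mathbf w,w_0)$.
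Run the algorithm with the smaller bound, and output the halfspace $\mathbf w^\top\mathbf x\ge w_0$.
This is private by Theorem~\ref{thm:main}, and every misclassified example is a violated constraint.
Conversely, the examples classified correctly by any halfspace form a feasible system: the grid is finite, so we may shift the threshold slightly and rescale.

Halfspaces have VC dimension $d+1$, and we use two standard consequences~\cite{vc,behw}, each valid with probability $1-\beta$.
With $\tO(d/\alpha)$ examples, every halfspace of empirical error at most $\alpha/10$ has error at most $\alpha$.
With $\tO(d/\alpha^2)$ examples, every empirical error is within $\alpha/3$ of the true error.

In the realizable case the system is feasible.
By \eqref{eq:A} and \eqref{eq:B}, the empirical error is at most $\alpha/10$ for some $n=\tO(F/(\alpha\varepsilon))$, and the first consequence applies.

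In general, the kept set $S$ is an i.i.d.\ sample given its size.
For some $n=\tO(F/(\alpha\varepsilon)+d/(\alpha^2\varepsilon))$, with probability $1-\beta$ this size is at least $3\Delta_i/\alpha$ and is large enough for the second consequence.
By \eqref{eq:delta1} or \eqref{eq:delta2}, neither of which assumes feasibility, the error of the output on $S$ is within $\alpha/3$ of the smallest possible.
Its excess error is therefore at most $\alpha$.
Replacing $\beta$ by $\beta/3$ completes the proof.
\end{proof}

\end{document}
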